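# Concentration for Every Stationary Markov Chain, and Nonlinear TD(0) under Covariance Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees for nonlinear learning on a Markov trajectory usually rest on a spectral gap, regeneration, or mixing in total variation. We prove an exponential inequality that needs none of them. Let $a(k)$ be the largest lag-$k$ covariance of two observables bounded by one. Every stationary Markov chain, with marginal law $\mu$, has a *local mixing time* $\tau(x)$ such that $\mu(\tau>Ck)\le 64\,a(k)$ and, for all centered functions $f_t$,

$$
\mathbb P\Big(\exists n:\ \sum_{t\le n}f_t(x_t)\ \ge\ u+\sum_{t\le n}\big[\tau(x_t)f_t(x_t)^2+\mu(\tau f_t^2)\big]\Big)\le e^{1-u}.
$$

The constant $C$ is universal, and the tail of $\tau$ is optimal at every polynomial rate. When covariances are summable, Hoeffding's inequality therefore holds outside one exceptional event shared by all observables. It follows that, for Markov chains, the Doukhan–Massart–Rio uniform central limit theorem holds with strong mixing in place of absolute regularity. It also follows that unmodified TD(0) reaches exponential attractors of its mean flow at the i.i.d. rate, even for deep ReLU networks, whose updates are discontinuous.

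## 1 Introduction

Temporal difference (TD) learning estimates a value function from one trajectory of a Markov chain (Sutton, 1988). With a nonlinear approximator, the function being averaged depends on the iterates, so an analysis must control many functions of the trajectory at once. For independent data, Hoeffding's inequality controls $N$ functions at a cost of $\log N$.

Sridhar and Johansen (2025) proposed that the i.i.d. theory survives under a weak hypothesis: covariances of bounded observables decay like $k^{-\beta}$, with $\beta>1$. From this and a drift condition they derive convergence in total variation (their Lemma 4.3) and Hoeffding's inequality (their Lemma 5.4). Neither conclusion follows from those hypotheses, as Section 4.2 and Proposition 5.5 show. This leaves their underlying question open. Is covariance decay enough to learn a nonlinear class at the i.i.d. rate?

We show that it is. Under polynomial mixing, the deviations of a single average have polynomial tails, which seems to rule out union bounds over large classes. For a Markov chain, however, these heavy tails all have the same cause. There is one function $\tau$ of the state such that every observable is sub-Gaussian unless the trajectory accumulates too much $\tau$ (Theorem 5.3). This holds at any rate of covariance decay, without irreducibility, reversibility or a drift condition. We deduce uniform bounds for function classes (Theorems 6.1 and 6.2).

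We then apply these bounds to the TD(0) update

$$
\theta_{t+1}=\theta_t+\alpha_t\big(R_t+\gamma V_{\theta_t}(s_{t+1})-V_{\theta_t}(s_t)\big)\nabla_\theta V_{\theta_t}(s_t). \tag{1}
$$

Theorem 7.3 gives a last-iterate error of order $\sqrt{\alpha_t}$. It uses no projection, no data dropping and no Hölder continuity of the gradient.

**Notations.** Throughout, $(x_t)$ is a stationary Markov chain on a standard Borel space $\mathcal X$ with marginal law $\mu$. We write $\mu f=\int f\,d\mu$, call $f$ centered if $\mu f=0$, and set $\infty\cdot0=0$. Measures are completed, so suprema of Borel functions over Borel parameter sets are measurable. Constants $C,c>0$ may change from line to line. They are universal unless stated otherwise.

## 2 Related Work

Exponential inequalities for Markov chains are known under several structural assumptions. We review the closest results and then credit the tools we use.

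Fan, Jiang and Sun (2021) prove Hoeffding's inequality under an $L^2$ spectral gap, which excludes polynomial mixing. Adamczak (2008) uses regeneration, and Banerjee and Alquier (2026) prove self-normalized Bernstein inequalities for regenerative processes. Our inequality also applies to chains that never regenerate. Its form is that of the martingale inequality of Bercu and Touati (2008), with a weight $\tau$ inserted.

Doukhan, Massart and Rio (1995) extend the bracketing theorem of Ossiander (1987) to absolutely regular sequences, that is, to sequences that mix in total variation. Deb and Mukherjee (2024) treat non-summable absolute regularity. Under the same type of mixing, Viennet (1997) bounds *variances* using a state-dependent weight, which is the closest antecedent of $\tau$. We obtain an exponential bound from covariances alone.

Rio (2017) gives deviation bounds under strong mixing, but their polynomial term is multiplied by $N$ in a union bound. Andrews and Pollard (1994) need polynomial bracketing numbers and a mixing rate tied to their exponent. Seo and Otsu (2018) identify the finite-class maximal inequality as the obstacle to extending the absolutely regular theory to strong mixing. We remove this obstacle for Markov chains.

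Samsonov et al. (2024) and Lee and Orabona (2026) prove high-probability bounds for linear TD(0) under geometric mixing. Fort et al. (2016) and Chau et al. (2019) allow discontinuous updates that are continuous on average, under geometric drift and $L$-mixing respectively. We use a regularity condition of the same kind.

Our proof combines the forward–backward martingale decomposition of Lyons and Zheng (1988) with level-by-level truncation in the style of Maz'ya (2011). Ding, Lee and Peres (2013) use a similar combination for reversible chains. We also use Grothendieck's inequality, which Dehling (1983) applied to strong mixing, and a minimax argument of Maurey–Nikishin type.

**Comparison Summary.**

| Work | Dependence assumption | Polynomial rates | No total variation mixing | Cost of $N$ functions |
|---|---|---|---|---|
| Fan et al. (2021) | Spectral gap | ✗ | ✓ | $\log N$ |
| Doukhan et al. (1995) | Absolute regularity | ✓ | ✗ | $\log N$ |
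| Rio (2017) | Strong mixing | ✓ | ✓ | Power of $N$ |
| **This paper** | Strong mixing, Markov | ✓ | ✓ | $\log N$ |

## 3 Problem Setup

The assumptions of this section are used only in Section 7.

### 3.1 Markov Reward Process

A fixed policy generates stationary states $s_t$ and bounded rewards $R_t$. The law of $(R_t,s_{t+1})$ given the past depends only on $s_t$, so the transitions $x_t=(s_t,R_t,s_{t+1})$ form a Markov chain. If the initial law instead has density at most $M_0$ with respect to $\mu$, every failure probability below is multiplied by at most $M_0$.

### 3.2 TD(0) with Nonsmooth Function Approximation

Write (1) as $\theta_{t+1}=\theta_t+\alpha_tF(\theta_t,x_t)$, with $F$ Borel, and let $\bar F(\theta)=\mu F(\theta,\cdot)$. Fix a compact set $\Theta\subset\mathbb R^d$ and define

$$
\Delta_{\theta,r}(x)=\sup\{\|F(\theta',x)-F(\theta,x)\|:\ \theta'\in\Theta,\ \|\theta'-\theta\|\le r\}.
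$$

**Assumption 3.1 (Lipschitz on Average).** For all $\theta\in\Theta$ and $r>0$, we have $\|F(\theta,\cdot)\|\le G$ and $\mu\Delta_{\theta,r}\le Lr$.

This allows $F(\cdot,x)$ to jump. It implies that $\bar F$ is $L$-Lipschitz on $\Theta$.

### 3.3 Mean Flow and Attracting Sets

Nonlinear TD can diverge even without noise (Tsitsiklis and Van Roy, 1997), so a convergence theorem needs a stability hypothesis. Let $\chi_s$ be the flow of $\dot\theta=\bar F(\theta)$.

**Assumption 3.2 (Exponential Attraction).** There are compact sets $\Theta^*,\Theta_0\subset\Theta$ and constants $r_0,M,\lambda_*>0$ such that, for all $\theta\in\Theta_0$ and $s\ge0$, the closed $r_0$-ball around $\chi_s(\theta)$ lies in $\Theta$ and

$$
\operatorname{dist}(\chi_s(\theta),\Theta^*)\le Me^{-\lambda_* s}\operatorname{dist}(\theta,\Theta^*).
$$

We allow a set $\Theta^*$ because rescaling symmetries prevent the solutions of a ReLU network from being isolated.

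## 4 Mixing Conditions

### 4.1 Covariance Decay

Set $a(0)=1$ and, for $k\ge1$,

$$
a(k)=\sup_{|f|,|g|\le1}\big|\operatorname{Cov}(f(x_0),g(x_k))\big|.
$$

By the Markov property, $a(k)$ is nonincreasing and equals four times Rosenblatt's strong mixing coefficient. For a reward process, it is at most the coefficient of the state chain at lag $k-1$.

**Assumption 4.1 (Polynomial Mixing).** There are $A>0$ and $\beta>1$ such that $a(k)\le Ak^{-\beta}$ for all $k\ge1$.

Our main inequality does not need this assumption.

### 4.2 Covariance Decay vs. Total Variation

Consider $x_{t+1}=\frac12x_t+\frac{\sqrt3}{2}\xi_t$ on $\mathbb R^{\mathbb N}$, where all coordinates of all $\xi_t$ are independent standard Gaussians. Gebelein's Gaussian maximal correlation inequality gives $a(k)\le2^{-k}$. The drift condition of Sridhar and Johansen holds with a constant Lyapunov function.

However, the empirical correlation between the coordinates of $x_0$ and $x_k$ is almost surely $2^{-k}$. For independent copies it is zero. The law of $x_k$ given $x_0$ is therefore singular to $\mu$ for every $k$, and no exact coupling with independent blocks is available.

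## 5 Handling Dependence without Coupling

We bound the probability of a rare event by studying the chain conditioned on that event. The densities of its states and transitions form what we call a flow. We show that a flow of small cost is nearly constant wherever $\tau$ is small.

### 5.1 Forward–Backward Decomposition

Let $h,h'\ge0$ be integrable functions of a state, and let $J=J(x_0,x_1)\ge0$ be an integrable function of a transition. With $H_0=h(x_0)$ and $H_1=h'(x_1)$, define

$$
c(h,J,h')=\sum_{i=0,1}\Big\{\mathbb E\big(\sqrt J-\sqrt{H_i}\big)^2+\mathbb E\big|\mathbb E[J\mid x_i]-H_i\big|\Big\}.
$$

Let $\varphi(y)$ equal $0$ on $[0,1]$, $3(y-1)^2-2(y-1)^3$ on $[1,2]$, and $1$ on $[2,\infty)$. Put $\varphi_\lambda(y)=\varphi(y/\lambda)$.

**Lemma 5.1 (Cost Splits across Levels).** To each triple $(h,J,h')$ one can assign a function $\mathcal D(\lambda)\ge0$ with $\int_0^\infty\mathcal D\le168\,c(h,J,h')$, such that the following holds. For consecutive triples $(h_t,J_t,h_{t+1})$, $0\le t<k$, with assigned functions $\mathcal D_t$,

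$$
\mathbb E\big(\varphi_\lambda(h_k(x_k))-\varphi_\lambda(h_0(x_0))\big)^2\le\sum_{t<k}\mathcal D_t(\lambda)\quad\text{for all }\lambda>0, \tag{2}
$$

$$
\mathbb E\big(\sqrt{h_k(x_k)}-\sqrt{h_0(x_0)}\big)^2\le672\sum_{t<k}c(h_t,J_t,h_{t+1}). \tag{3}
$$

*Proof.* Each increment is a forward martingale difference minus a backward one, plus a remainder that is small in $L^1$. Orthogonality saves the factor $k$ that the triangle inequality would lose. See Appendix A.1. ∎

### 5.2 The Local Mixing Time

A *flow* is a family $(h_t,J_t)_{t\in\mathbb Z}$ of such functions, of which only finitely many are nonzero. Its *cost* is $\mathcal C=\sum_tc(h_t,J_t,h_{t+1})$. Let $\psi(y,y')=(y-y')^2/(y+y')$, with $\psi(0,0)=0$.

**Lemma 5.2 (One Weight for All Flows).** There is a universal constant $C_1$ such that every stationary Markov chain admits a measurable $\tau:\mathcal X\to[1,\infty]$ with two properties. First,

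$$
\mu(\tau>C_1k)\le64\,a(k)\quad\text{for all integers }k\ge0. \tag{4}
$$

Second, for every flow and all $\mu$-medians $m_t$ of $h_t$,

$$
\sum_t\mu\big(\psi(h_t,m_t)/\tau\big)\le\mathcal C/14. \tag{5}
$$

*Proof.* For a single flow, we apply (2) with a different lag at each level $\lambda$. This produces a weight adapted to that flow. A minimax theorem then gives one weight for all flows. See Appendix A.2. ∎

### 5.3 Concentration Inequality

**Theorem 5.3 (Main Inequality).** Let $(x_t)$ be any stationary Markov chain, and let $\tau$ be the function of Lemma 5.2, which satisfies (4). For all centered $f_1,f_2,\dots$ with $\mu(\tau f_t^2)<\infty$, and all $u\ge0$,

$$
\mathbb P\Big(\exists n\ge1:\ \sum_{t=1}^n\big[f_t(x_t)-\tau(x_t)f_t(x_t)^2-\mu(\tau f_t^2)\big]\ge u\Big)\le e^{1-u}. \tag{6}
$$

*Proof.* If the event occurs by a fixed time with probability $e^{-D}$, conditioning on it yields a flow of cost at most $3D+14$. Inequality (5) then forces $u\le D+1$. See Appendix A.3. ∎

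By (4), $\bar\tau:=\mu\tau\le64C_1\sum_ka(k)$. When this sum is finite, define for $K\ge1$

$$
\Omega_K=\Big\{\sum_{t=1}^n\tau(x_t)\le Kn\bar\tau\Big\}.
$$

Markov's inequality gives $\mathbb P(\Omega_K^c)\le1/K$, and the ergodic theorem gives $\mathbb P(\Omega_2)\to1$ as $n\to\infty$.

**Corollary 5.4 (Hoeffding outside One Event).** Suppose $\sum_ka(k)<\infty$. For all centered $f_t$ with $|f_t|\le1$, and all $\varepsilon>0$,

$$
\mathbb P\Big(\Omega_K\cap\Big\{\Big|\frac1n\sum_{t=1}^nf_t(x_t)\Big|\ge\varepsilon\Big\}\Big)\le2e\exp\Big(-\frac{n\varepsilon^2}{8K\bar\tau}\Big).
$$

*Proof.* Apply (6) to $\pm\varepsilon f_t/(4K\bar\tau)$. ∎

The event $\Omega_K$ does not depend on the functions, so a union bound pays for it only once. The next result shows that it cannot be removed and that (4) is sharp.

**Proposition 5.5 (Sharpness).** For every $\beta>0$ there is a reversible chain with $a(k)\le Ck^{-\beta}$ such that, with constants depending on $\beta$:

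1. every $\tau\ge1$ satisfying (6) has $\mu(\tau>k)\ge ck^{-\beta}$ for all $k\ge1$;
2. some centered $f$ with values $\pm1$ has $\mathbb P(f(x_1)=\dots=f(x_n)=1)\ge cn^{-\beta}$ for all $n$.

*Proof.* The chain holds each state for a geometric time whose mean is heavy-tailed. See Appendix A.4. ∎

## 6 Uniform Bounds for Nonlinear Function Classes

### 6.1 Finite Classes at Any Mixing Rate

**Theorem 6.1.** For every stationary Markov chain, all functions $f^1,\dots,f^N$ bounded by one, and every integer $k\ge1$,

$$
\mathbb E\max_{i\le N}\Big|\frac1n\sum_{t=1}^nf^i(x_t)-\mu f^i\Big|\le C\Big(\frac{k\log(2N)}n+\frac1k\sum_{j<k}a(j)\Big).
$$

*Proof.* Discard the states where $\tau>C_1k$ and apply (6) on the rest. See Appendix A.5. ∎

Optimizing over $k$ gives the i.i.d. rate $\sqrt{\log(2N)/n}$ whenever $\sum_k a(k)<\infty$. For $a(k)=O(k^{-\beta})$ with $\beta<1$, it gives $(\log(2N)/n)^{\beta/(1+\beta)}$. The exponent of $n$ matches the one Deb and Mukherjee (2024) obtain under absolute regularity.

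### 6.2 Infinite Classes

For a sequence $f=(f_t)_{t\le n}$, set

$$
\|f\|_\tau^2=\max_t\mu\big((\tau+\bar\tau)f_t^2\big),\qquad S^*(f)=\max_{m\le n}\Big|\sum_{t=1}^m\big(f_t(x_t)-\mu f_t\big)\Big|.
$$

For a class $\mathcal G$, let $N(\varepsilon)$ be the least number of brackets $[f^-,f^+]$ with $\|f^+-f^-\|_\tau\le\varepsilon$ needed to cover it. For a single function $f$, let $Q_f$ be the decreasing rearrangement of $|f|$, and put

$$
\|f\|_{2,a}^2=\sum_{k\ge0}\int_0^{a(k)}Q_f(v)^2\,dv.
$$

**Theorem 6.2.** Suppose $\sum_ka(k)<\infty$.

1. Let $\mathcal G$ be a class of sequences bounded by $B$, and let $K\ge1$ and $u\ge0$. On $\Omega_K$, outside an event of probability $e^{-u}$,

$$
\sup_{f\in\mathcal G}S^*(f)\le C\sqrt{Kn}\,\Big(\int_0^{B\sqrt{8\bar\tau}}\sqrt{\log N(\varepsilon)}\,d\varepsilon+B\sqrt{\bar\tau(1+u)}\Big).
$$

2. Let $\mathcal G$ be a class of functions of finite $\|\cdot\|_{2,a}$ norm, not necessarily bounded, such that
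$$\int_0^1\sqrt{\log N_{[\,]}(\varepsilon,\mathcal G,\|\cdot\|_{2,a})}\,d\varepsilon<\infty.$$
Then $n^{-1/2}\sum_{t\le n}(f(x_t)-\mu f)$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight Gaussian process.

*Proof.* Inequality (6) gives a Bernstein inequality on $\Omega_K$, which is the input needed for Ossiander's chaining. See Appendix A.6. ∎

Part 2 is the theorem of Doukhan, Massart and Rio (1995) for Markov chains, with the absolute regularity coefficients replaced by the strong mixing coefficients.

## 7 TD(0): High-Probability Error Bounds for Nonsmooth Approximation

In this section and its proofs, constants may depend on $d$ and on the data in Assumptions 3.1, 3.2 and 4.1.

### 7.1 Setup: Deep ReLU Networks

**Lemma 7.1.** Let $V_\theta$ be a feedforward ReLU network with biases, of any depth and width, with gradients computed by backpropagation. Suppose the states lie in a bounded subset of Euclidean space and have a bounded stationary density. There is a closed Lebesgue-null set of parameters such that Assumption 3.1 holds on every compact $\Theta$ disjoint from it.

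*Proof.* A perturbation of size $r$ changes the activation pattern with probability $O(r)$. See Appendix A.7. ∎

### 7.2 Error Bound for Nonlinear TD(0)

Write $T_k=\sum_{j<k}\alpha_j$.

**Lemma 7.2 (Tracking).** Suppose Assumptions 3.1, 3.2 and 4.1 hold. Let $\alpha_1,\dots,\alpha_n\le\alpha$ and $T_{n+1}\le T$, and set

$$
Z=\min\Big\{r_0,\ \sup_{\theta_1\in\Theta_0}\ \max_{k\le n+1}\|\theta_k-\chi_{T_k}(\theta_1)\|\Big\}.
$$

For $K\ge1$ and $u\ge0$, we have $Z\le C_T\,\alpha\sqrt{Kn(1+u)}$ on $\Omega_K$, outside an event of probability $e^{-u}$.

*Proof.* Theorem 6.2 controls both the noise along the flow and the oscillation of $F$ in a tube around it. See Appendix A.8. ∎

Now take $\alpha_t=(t+t_0)^{-\eta}$, with $\eta\in(1/2,1)$ and $t_0\ge0$. Let $E_t=\{\theta_1,\dots,\theta_t\in\Theta_0\}$ and

$$
\Omega_{K,t}=\Big\{\sum_{k=t-m}^{t-1}\tau(x_k)\le K\bar\tau\max(m,1/\alpha_t)\ \text{ for all }1\le m<t\Big\}.
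$$

**Theorem 7.3 (Last-Iterate Bound).** Suppose Assumptions 3.1, 3.2 and 4.1 hold. The constants below may depend on $\eta$, but not on $t_0$, $t$, $K$ or $\delta$.

1. Let $K\ge1$ and $\delta\in(0,1)$. On $E_t\cap\Omega_{K,t}$, outside an event of probability $\delta$,
$$
\operatorname{dist}(\theta_t,\Theta^*)\le Ce^{-cT_t}+C\sqrt{K\alpha_t\log(e/\delta)}.
$$
Moreover, $\mathbb P(\Omega_{K,t}^c)\le CK^{-\beta}$, and $\mathbb P(\Omega_{2,t})\to1$ as $t\to\infty$.

2. Suppose also that $\eta>2/3$, that $\bar F=0$ on $\Theta^*$, and that $\theta^*\in\Theta^*$ is interior to $\Theta_0$. There are $\varepsilon_0,C'>0$ such that the following holds whenever $\|\theta_1-\theta^*\|\le\varepsilon_0$. With probability at least $1-C'(1+t_0)^{1-3\eta/2}$, all the events $E_t$ occur and $\theta_t$ converges to a point of $\Theta^*$.

*Proof.* Apply Lemma 7.2 on windows over which the flow reduces the distance to $\Theta^*$ by a factor of four. See Appendix A.9. ∎

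The order $\sqrt{\alpha_t}$ cannot be improved. With one constant feature, $\gamma=0$ and independent random rewards, the iterate already has variance of order $\alpha_t$.

## 8 Conclusion and Discussion

For a stationary Markov chain, the effect of slow mixing on all additive functionals is controlled by one function of the state, and covariance decay bounds the tail of that function. Summable covariances thus give i.i.d. rates for classes with a finite bracketing integral. Polynomial decay with $\beta>1$ gives the i.i.d. rate for TD(0) with nonsmooth networks, provided the mean flow is exponentially attracting.

Questions left open include:

1. Estimating $\tau$ from data, since our construction is not explicit.
2. Reducing the universal constant $C_1$, which our proof leaves near $1.5\times10^6$.
3. Extending Theorem 5.3 to time-inhomogeneous chains, as changing policies would require.

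## Appendix A: Proofs

### A.1 Proof of Lemma 5.1: Cost Splits across Levels

**1) Definition.** Let $U_i=\varphi_\lambda(J)-\varphi_\lambda(H_i)$ and

$$
\mathcal D(\lambda)=2\sum_{i=0,1}\Big\{\mathbb EU_i^2+\mathbb E\big|\mathbb E[U_i\mid x_i]\big|\Big\}.
$$

**2) Integrating over levels.** We have $0\le\varphi'\le3/2$, and $\varphi'$ is $6$-Lipschitz. For every $y'\ge0$,

$$
\int_0^\infty\varphi_\lambda'(y')\,d\lambda\le\int_1^2\varphi'(v)\,\frac{dv}v\le1 .
$$

For $y,y'\ge0$, put $U=\varphi_\lambda(y)-\varphi_\lambda(y')$, $R=U-\varphi_\lambda'(y')(y-y')$ and $m=\max(y,y')$. We claim that

$$
\int_0^\infty(U^2+|R|)\,d\lambda\le84\big(\sqrt y-\sqrt{y'}\big)^2. \tag{7}
$$

Suppose first that $\min(y,y')\le m/2$. Since $|U|\le\mathbf 1_{\lambda<m}$, the integral is at most $3m\le36(\sqrt y-\sqrt{y'})^2$.

Otherwise, $U=R=0$ for $\lambda\le m/4$. For larger $\lambda$, we have $U^2+|R|\le(\frac94+3)(y-y')^2/\lambda^2$. The integral is then at most $21(y-y')^2/m$, which proves (7).

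Now take $(y,y')=(J,H_i)$, so that

$$
\mathbb E[U_i\mid x_i]=\mathbb E[R\mid x_i]+\varphi_\lambda'(H_i)\big(\mathbb E[J\mid x_i]-H_i\big).
$$

Taking absolute values and integrating gives $\int\mathcal D\le168\,c(h,J,h')$.

**3) Two martingales.** Define

$$
U_{t,i}=\varphi_\lambda(J_t(x_t,x_{t+1}))-\varphi_\lambda(h_{t+i}(x_{t+i})),\qquad B_{t,i}=\mathbb E[U_{t,i}\mid x_{t+i}],
$$

and let $M_{t,i}=U_{t,i}-B_{t,i}$. By the Markov property, $M_{t,0}$ is centered given $x_0,\dots,x_t$, and $M_{t,1}$ is centered given $x_{t+1},x_{t+2},\dots$. Each of these two families is therefore orthogonal in $L^2$.

The difference $W$ whose square appears in (2) telescopes as $W=M+B$, where

$$
M=\sum_t(M_{t,0}-M_{t,1}),\qquad B=\sum_t(B_{t,0}-B_{t,1}).
$$

Since $|W|\le1$, we have $W^2=WM+WB\le\frac12W^2+\frac12M^2+|B|$. Hence

$$
\mathbb EW^2\le\mathbb EM^2+2\,\mathbb E|B|\le2\sum_{t,i}\big(\mathbb EU_{t,i}^2+\mathbb E|B_{t,i}|\big),
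$$

which is (2).

**4) Recovering square roots.** We have $\int_0^\infty\varphi_\lambda(y)\,d\lambda=c_\varphi y$ with $c_\varphi\ge1/2$. In the notation of Step 2, Cauchy–Schwarz on $[0,m]$ gives $(y-y')^2\le4m\int U^2d\lambda$. Thus $(\sqrt y-\sqrt{y'})^2\le4\int U^2d\lambda$. Integrating (2) over $\lambda$ proves (3). ∎

### A.2 Proof of Lemma 5.2: One Weight for All Flows

We use two classical results.

- **Grothendieck's inequality** (with the constant bounded by Krivine, 1979). If a real matrix satisfies $|\sum A_{ij}s_it_j|\le1$ for all $s_i,t_j\in[-1,1]$, then $|\sum A_{ij}\langle v_i,v_j'\rangle|\le2$ for all vectors in the unit ball of a Hilbert space.
- **The minimax theorem** (Fan, 1953). Let $\mathcal W$ be compact and convex, and let $\mathcal Y$ be convex. If $\Psi(w,y)$ is affine in each variable and continuous in $w$, then $\min_w\sup_y\Psi=\sup_y\min_w\Psi$.

**1) Two independent copies.** Let $z_t=(x_t,x_t')$, where $(x'_t)$ is an independent copy of the chain. Decoupling one coordinate at a time shows that the covariance coefficient of $(z_t)$ is at most $2a(k)$. Given a flow of cost $\mathcal C$, define

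$$
g(x,x')=\sum_t\psi\big(h_t(x),h_t(x')\big),\qquad
\Gamma(z_0,z_1)=\sum_t\psi\big(J_t(x_0,x_1),J_t(x_0',x_1')\big).
$$

Both are integrable, since $\psi(y,y')\le y+y'$. Probabilities involving $g$ alone refer to $\mu\otimes\mu$.

**2) The triple $(g,\Gamma,g)$ has cost at most $16\,\mathcal C$.** For $p=(y,y')$, write $\sqrt p=(\sqrt y,\sqrt{y'})=\rho(\cos\vartheta,\sin\vartheta)$. Then $\psi(p)=\rho^2\cos^22\vartheta$, so $\sqrt\psi$ is a $2$-Lipschitz function of $\sqrt p$.

Given $p_0$ with angle $\vartheta_0$, define the linear form

$$
\ell_{p_0}(p)=2(y-y')\cos2\vartheta_0-(y+y')\cos^22\vartheta_0 .
$$

Its coefficients are at most $3$ in absolute value, and $\ell_{p_0}(p_0)=\psi(p_0)$. Also,

$$
0\le\psi(p)-\ell_{p_0}(p)=\rho^2(\cos2\vartheta-\cos2\vartheta_0)^2\le4\rho^2\sin^2(\vartheta-\vartheta_0)\le4|\sqrt p-\sqrt{p_0}|^2 .
$$

Fix $i\in\{0,1\}$. Let $p_t=(J_t(x_0,x_1),J_t(x_0',x_1'))$ and $p_t^i=(h_{t+i}(x_i),h_{t+i}(x_i'))$. Since $t$ ranges over $\mathbb Z$, we have $g(z_i)=\sum_t\psi(p_t^i)$. The bounds above, with the triangle inequality in $\ell^2$, give

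$$
\big(\sqrt\Gamma-\sqrt{g(z_i)}\big)^2\le4\sum_t\Big|\sqrt{p_t}-\sqrt{p_t^i}\Big|^2,
$$

$$
\Big|\Gamma-g(z_i)-\sum_t\ell_{p_t^i}(p_t-p_t^i)\Big|\le4\sum_t\Big|\sqrt{p_t}-\sqrt{p_t^i}\Big|^2 .
$$

Condition the second bound on $z_i$ and take expectations. Each square-root term of $\mathcal C$ appears with factor $8+8$, and each conditional-mean term with factor at most $6$. Hence $c(g,\Gamma,g)\le16\,\mathcal C$.

Apply Lemma 5.1 to the chain $(z_t)$, with this triple repeated. We obtain a function $\mathcal D$ such that, for all $k\ge1$ and $\lambda>0$,

$$
\mathbb P\big(g(z_0)\le\lambda,\ g(z_k)>2\lambda\big)\le k\,\mathcal D(\lambda),\qquad\int_0^\infty\mathcal D\le2688\,\mathcal C. \tag{8}
$$

**3) The median of $g$.** Let $Y(x,x')=(\sqrt{h_t(x)}-\sqrt{h_t(x')})_t\in\ell^2(\mathbb Z)$, so that $g\le2|Y|^2$. Let $S$ be the shift, $(SY)_t=Y_{t+1}$. By (3) and the independence of the two copies,

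$$
\mathbb E|S^kY(z_k)-Y(z_0)|^2\le1344\,k\,\mathcal C .
$$

For $\rho>0$, let $\widehat Y=Y/\max(\rho,|Y|)$. This map is $1/\rho$-Lipschitz and commutes with $S$. Moreover $\mathbb E\widehat Y=0$, because exchanging $x$ and $x'$ changes its sign.

Approximate $\widehat Y$ by simple functions and apply Grothendieck's inequality to the covariance matrix of the corresponding indicators. This gives $|\mathbb E\langle S^k\widehat Y(z_k),\widehat Y(z_0)\rangle|\le4a(k)$. Expanding the square yields $2\,\mathbb E|\widehat Y|^2\le1344k\,\mathcal C/\rho^2+8a(k)$. Taking $\rho^2=\lambda/2$,

$$
\mathbb P(g>\lambda)\le1344\,k\,\mathcal C/\lambda+4a(k). \tag{9}
$$

**4) A weight for one flow.** Define

$$
\kappa(v)=\min\{k\ge1:16a(k)\le v\},\qquad\min\emptyset=\infty .
$$

Let $p(y)=\mathbb P(g\ge y)$, $q(y)=\mathbb P(g>y)$ and $w=1/\kappa(p(g))$. Since $\mathbb P(p(g)\le v)\le v$ and $a$ is nonincreasing,

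$$
\mathbb E(1-kw)_+\le16\,a(k)\quad\text{for all }k\ge1. \tag{10}
$$

We claim that $\mathbb E[wg]\le C_0\,\mathcal C$, where $C_0=27000$. Let $k_0=\kappa(1)$. If $k_0=\infty$, then $w=0$ and the claim is trivial. Otherwise set $\lambda_0=5376\,k_0\,\mathcal C$. By (9), $\mathbb P(g\le\lambda)\ge1/2$ for $\lambda>\lambda_0$.

On $\{g>y\}$ we have $p(g)\le q(y)$, so

$$
\mathbb E[wg]\le\int_0^\infty\frac{q(y)}{\kappa(q(y))}\,dy .
$$

The range $y\le2\lambda_0$ contributes at most $2\lambda_0/k_0=10752\,\mathcal C$. For $y=2\lambda>2\lambda_0$, let $k=\kappa(q(y))$. If $k$ is finite, (8) and covariance decay give

$$
k\,\mathcal D(\lambda)\ge\tfrac12q(y)-2a(k)\ge\tfrac13q(y).
$$

If $k$ is infinite, the integrand vanishes. This range therefore contributes at most $6\int\mathcal D\le16128\,\mathcal C$, and the claim follows.

**5) A weight for all flows.** Let $\mathcal W$ be the set of $w:\mathcal X^2\to[0,1]$ satisfying (10). It is convex and weak-$*$ compact in $L^\infty(\mu\otimes\mu)$, because $\mathbb E(1-kw)_+=\sup_A\mathbb E[(1-kw)\mathbf 1_A]$.

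The pairs $(g,\mathcal C)$ that arise from flows form a convex cone. Scaling a flow scales both entries, and placing two flows in well-separated time intervals adds both entries. Apply the minimax theorem to $\mathbb E[wg]-C_0\,\mathcal C$. By Step 4, a single $w\in\mathcal W$ satisfies $\mathbb E[wg]\le C_0\,\mathcal C$ for every flow.

**6) From pairs to states.** Set

$$
\tau_0(x)=\min\Big\{k\ge1:\int(1-kw(x,x'))_+\,\mu(dx')\le\tfrac14\Big\}.
$$

By (10) and Markov's inequality, $\mu(\tau_0>k)\le64a(k)$. The definition also gives $\int_Aw(x,x')\,\mu(dx')\ge1/(4\tau_0(x))$ whenever $\mu(A)\ge1/2$.

Fix $x$ and $t$. The set of $x'$ for which $m_t$ lies between $h_t(x)$ and $h_t(x')$ has measure at least $1/2$. On this set, $\psi(h_t(x),h_t(x'))\ge\psi(h_t(x),m_t)$, because $\psi(y,\cdot)$ is convex with minimum at $y$. Hence

$$
\sum_t\mu\big(\psi(h_t,m_t)/\tau_0\big)\le4\,\mathbb E[wg]\le4C_0\,\mathcal C .
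$$

Take $C_1=56C_0$ and $\tau=C_1\tau_0$. ∎

### A.3 Proof of Theorem 5.3: Main Inequality

**1) The conditioned flow.** Let $\phi_t=f_t-\tau f_t^2-\mu(\tau f_t^2)$, and let $\sigma$ be the first $m\ge1$ with $\sum_{t\le m}\phi_t(x_t)\ge u$. Fix $n$, and suppose $A=\{\sigma\le n\}$ has probability $e^{-D}>0$. It suffices to prove $u\le D+1$.

Let $\Lambda_t=\mathbb P(A\mid x_1,\dots,x_t)/\mathbb P(A)$ and $q_t=\mathbb P(\sigma\ge t\mid A)$. Then $q_1=1$ and $q_{n+1}=0$. For $1\le t\le n$, define bounded functions by

$$
\begin{aligned}
p_t(x_t)&=\mathbb E[\Lambda_t\mathbf 1_{\sigma\ge t}\mid x_t],\qquad h_t=p_t+q_t,\\
\tilde h_t(x_t)&=\mathbb E[\Lambda_t\mathbf 1_{\sigma>t}\mid x_t]+q_{t+1},\\
J_t(x_t,x_{t+1})&=\mathbb E[\Lambda_{t+1}\mathbf 1_{\sigma>t}\mid x_t,x_{t+1}]+q_{t+1}.
\end{aligned}
$$

All other $h_t$ and $J_t$ are zero. By construction,

$$
\mathbb E[J_t\mid x_t]=\tilde h_t\le h_t,\qquad\mathbb E[J_t\mid x_{t+1}]=h_{t+1},\qquad\mu(h_t-\tilde h_t)=2(q_t-q_{t+1}).
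$$

**2) Forward entropy.** Write $H(h)=\mu(h\log h)$ and $I_t^+=\mathbb E[J_t\log(J_t/\tilde h_t(x_t))]$. By the Markov property, conditioning also on $x_{t+1}$ does not change the definition of $\tilde h_t$.

The function $y\log(y/y')$ is jointly convex and homogeneous, hence subadditive. We may therefore drop the common term $q_{t+1}$ and apply Jensen's inequality:

$$
I_t^+\le\mathbb E\Big[\mathbf 1_{\sigma>t}\Lambda_{t+1}\log\frac{\Lambda_{t+1}}{\Lambda_t}\Big]=\mathbb E[\Lambda_{t+1}\log\Lambda_{t+1}]-\mathbb E[\Lambda_t\log\Lambda_t].
$$

The equality uses that $\Lambda$ is a martingale and that $\Lambda_{t+1}=\Lambda_t$ on $\{\sigma\le t\}$. Summing, $\sum_tI_t^+\le D-H(p_1)\le D$.

**3) Backward entropy.** Let $I_t^-=\mathbb E[J_t\log(J_t/h_{t+1}(x_{t+1}))]$. Then

$$
I_t^-=I_t^++H(\tilde h_t)-H(h_{t+1}).
$$

Since $\tilde h_t\le h_t$ and $h_t\ge q_t$,

$$
H(\tilde h_t)-H(h_t)\le\mu\Big((h_t-\tilde h_t)\log\frac1{h_t}\Big)\le2(q_t-q_{t+1})\log\frac1{q_t}.
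$$

Terms with $q_t=0$ vanish. The right side sums to at most $2\int_0^1\log(1/v)\,dv=2$. Subadditivity also gives $H(h_1)\le H(p_1)+2\log2$. Telescoping yields $\sum_tI_t^-\le D+4$.

**4) The cost.** We use $(\sqrt y-\sqrt{y'})^2\le y\log(y/y')-y+y'$ and $(\sqrt{h_t}-\sqrt{\tilde h_t})^2\le h_t-\tilde h_t$. For $1\le t\le n$, these give

$$
c(h_t,J_t,h_{t+1})\le2I_t^++I_t^-+6(q_t-q_{t+1}).
$$

The only other nonzero term is $c(0,0,h_1)=4$. Thus $\mathcal C\le3D+14$.

**5) Conclusion.** Since $\mu p_t=q_t$, every median $m_t$ of $h_t$ is at most $3q_t$. Hence $h_t+m_t\le p_t+4q_t$. Because $f_t$ is centered, Young's inequality gives

$$
\mu(p_tf_t)=\mu\big((h_t-m_t)f_t\big)\le\mu\big(\psi(h_t,m_t)/\tau\big)+\tfrac14\mu\big(\tau f_t^2(p_t+4q_t)\big).
$$

Therefore $\mu(p_t\phi_t)\le\mu(\psi(h_t,m_t)/\tau)$. By (5),

$$
u\le\mathbb E\Big[\sum_{t\le\sigma}\phi_t(x_t)\,\Big|\,A\Big]=\sum_{t=1}^n\mu(p_t\phi_t)\le\frac{3D+14}{14}\le D+1 .\qquad∎
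$$

### A.4 Proof of Proposition 5.5: Sharpness

**1) The chain.** The states are $(j,\pm)$ for $j\ge1$, with $\mu(j,\pm)\propto2^{-j\beta}$. Put $\ell(j,\pm)=2^j$. From $x$, the chain stays with probability $1-1/\ell(x)$, and otherwise draws a state from $\nu\propto\mu/\ell$. Its kernel $P$ is self-adjoint and positive semidefinite on $L^2(\mu)$, with

$$
\langle f,(I-P)f\rangle=\mu\big((f-\nu f)^2/\ell\big).
$$

**2) Covariance decay.** For $|f|\le1$, let $v_k=\operatorname{Var}_\mu(P^kf)$. Split the states according to whether $\ell\le y$, and use $I-P\preceq I-P^2$. For every $y>0$,

$$
v_k\le y(v_k-v_{k+1})+4\mu(\ell>y).
$$

Taking $y$ to be a large multiple of $v_k^{-1/\beta}$ gives $v_k-v_{k+1}\ge cv_k^{1+1/\beta}$. Hence $v_k\le Ck^{-\beta}$. Reversibility and Cauchy–Schwarz give $a(2k)\le Ck^{-\beta}$, and monotonicity covers odd lags.

**3) The weight.** Suppose $\tau_j=\max_\pm\tau(j,\pm)$ is finite. Let $f=\pm1/(4\tau_j)$ at $(j,\pm)$, and let $f=0$ elsewhere. Each visit to $(j,+)$ adds at least $1/(8\tau_j)$ to the sum in (6). Thus

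$$
\mu(j,+)(1-2^{-j})^n\le e^{1-n/(8\tau_j)} .
$$

Letting $n\to\infty$ gives $\tau_j\ge2^{j-4}$, which proves part 1.

**4) The exceptional event.** Let $f$ be the sign, and choose $j$ with $n\le2^j\le2n$. The chain starts at $(j,+)$ and stays there for $n$ steps with probability at least $\mu(j,+)/4$. This proves part 2. ∎

### A.5 Proof of Theorem 6.1: Finite Classes

Let $B=\{\tau>C_1k\}$ and $\tilde f^i=(f^i-\mu(f^i\mid B^c))\mathbf 1_{B^c}$, with $\tilde f^i=0$ if $\mu(B)=1$. These functions are centered and bounded by $2$, and

$$
|f^i-\mu f^i-\tilde f^i|\le2\cdot\mathbf 1_B+2\mu(B).
$$

Replacing $f^i-\mu f^i$ by $\tilde f^i$ therefore changes the expected maximum by at most $4\mu(B)\le256a(k)$.

Apply (6) to the $2N$ functions $\pm\tilde f^i/k$, take a union bound, and integrate the tail. This gives

$$
\frac1k\,\mathbb E\max_i\Big|\sum_{t=1}^n\tilde f^i(x_t)\Big|\le\log(2N)+2+\frac{8n}{k^2}\,\mu(\tau\mathbf 1_{B^c}).
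$$

By (4), $\mu(\tau\mathbf 1_{B^c})\le64C_1\sum_{j<k}a(j)$. Finally, $a(k)\le k^{-1}\sum_{j<k}a(j)$. ∎

### A.6 Proof of Theorem 6.2: Infinite Classes

Write $\omega=\tau+\bar\tau$.

**1) A Bernstein inequality.** Suppose $\|f\|_\tau\le v$ and $\omega|f_t|\le b$. For $0<\lambda\le1/(8b)$, put $g_t=\lambda f_t+8\lambda^2\tau f_t^2$ and $\bar g_t=g_t-\mu g_t$. Then $|g_t|\le2\lambda|f_t|$, so $\bar g_t^2\le8\lambda^2(f_t^2+\mu f_t^2)$. Since $\mu f_t^2\le v^2/\bar\tau$,

$$
\bar g_t-\tau\bar g_t^2-\mu(\tau\bar g_t^2)\ge\lambda(f_t-\mu f_t)-16\lambda^2v^2-8\lambda^2v^2\tau/\bar\tau .
$$

On $\Omega_K$, the two subtracted terms sum over $t\le n$ to at most $24Kn\lambda^2v^2$. Apply (6) to $\bar g_t$ with $\lambda=\min\{1/(8b),\sqrt{u/(24Knv^2)}\}$, and repeat for $-f$. We obtain

$$
\mathbb P\big(\Omega_K\cap\{S^*(f)>10v\sqrt{Knu}+8bu\}\big)\le2e^{1-u}. \tag{11}
$$

**2) Nested brackets.** We follow Ossiander's adaptive truncation. Let $\Phi$ be an envelope for $\mathcal G$, fix $\varepsilon>0$, and put $\varepsilon_j=2^{-j}\varepsilon$. For each $f$ and $j\ge0$, choose a bracket containing $f$ from a minimal $\varepsilon_j$-cover.

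Intersect the brackets of levels $0,\dots,j$ with $[-\Phi,\Phi]$. Call the midpoint of the result $\pi_j$ and its width $W_j$. The choices up to level $j$ take at most $N_j=\prod_{i\le j}N(\varepsilon_i)$ values. Set

$$
u_j=u+j+4+\log N_j,\qquad b_j=\varepsilon_j\sqrt{Kn/u_{j+1}} .
$$

Pointwise in $(t,x)$, let $\nu$ be the first $j$ with $\omega W_j>b_j$. For every $l\ge1$,

$$
\Big|f-\pi_0-\sum_{j=1}^l(\pi_j-\pi_{j-1})\mathbf 1_{\nu\ge j}\Big|\le\sum_{j=0}^lW_j\mathbf 1_{\nu=j}+b_l . \tag{12}
$$

**3) Chaining.** For $j\ge1$, both $(\pi_j-\pi_{j-1})\mathbf 1_{\nu\ge j}$ and $W_j\mathbf 1_{\nu=j}$ satisfy the hypotheses of (11), with $v=\varepsilon_{j-1}$ and $b=b_{j-1}$. Apply (11) at level $u_j$. On $\Omega_K$, all these sequences satisfy $S^*\le18\,\varepsilon_{j-1}\sqrt{Knu_j}$, outside an event of probability $\sum_{j\ge1}4N_je^{1-u_j}\le e^{-u}$.

The means satisfy

$$
\sum_t\mu(W_j\mathbf 1_{\nu=j})\le n\varepsilon_j^2/b_j\le\varepsilon_j\sqrt{nu_{j+1}} .
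$$

At level zero, $W_0\mathbf 1_{\nu=0}\le4\xi/b_0$, where $\xi=\omega\Phi^2\mathbf 1\{2\omega\Phi>b_0\}$.

Whenever $|f'|\le f''$, we have $S^*(f')\le\sum_t(f_t''(x_t)+\mu f_t'')$. Use this in (12), let $l\to\infty$, and sum over $j$ using $\sqrt{\log N_j}\le\sum_{i\le j}\sqrt{\log N(\varepsilon_i)}$. The result is

$$
\sup_fS^*(f-\pi_0)\le C\sqrt{Kn}\Big(\int_0^\varepsilon\sqrt{\log N(v)}\,dv+\varepsilon\sqrt{1+u}\Big)+\frac4{b_0}\sum_{t=1}^n\big(\xi(x_t)+\mu\xi\big). \tag{13}
$$

**4) Part 1.** Take $\Phi=B$ and $\varepsilon=B\sqrt{8\bar\tau}$. Use the single bracket $[-B,B]$ at level zero, so that $\pi_0=0$. On $\Omega_K$, the last term of (13) is at most $2\varepsilon\sqrt{Knu_1}$, which the first term absorbs.

**5) Part 2.** By (4) and the monotonicity of $Q_f$,

$$
\mu(\tau f^2)\le C_1\sum_{k\ge0}\mu\big(f^2\mathbf 1_{\tau>C_1k}\big)\le64C_1\|f\|_{2,a}^2 .
$$

The same bound holds for $\bar\tau\,\mu f^2$, because $a(k)\mu f^2\le\int_0^{a(k)}Q_f^2$. Thus $\mathcal G$ has a finite bracketing integral for $\|\cdot\|_\tau$, and an envelope with $\mu(\omega\Phi^2)<\infty$.

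For fixed $K,u,\varepsilon$, the last term of (13) has expectation $o(\sqrt n)$ by dominated convergence. Choose $K$ and $u$ large, and then $\varepsilon$ small. For all large $n$, the normalized process then has arbitrarily small oscillation on the cells of a finite partition of $\mathcal G$, with probability arbitrarily close to one.

Doukhan, Massart and Rio (1994) prove the scalar central limit theorem for stationary strongly mixing sequences under the condition $\|f\|_{2,a}<\infty$. Applied to linear combinations, it gives Gaussian finite-dimensional limits. Finite-dimensional convergence and the partition property together imply weak convergence to a tight limit (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.6). ∎

### A.7 Proof of Lemma 7.1: Deep ReLU Networks

**1) Small pre-activations are rare.** Fix a hidden unit and an activation pattern for the earlier layers. The pre-activation is then $v(\theta)^\top s+b(\theta)$, where $v$ and $b$ are polynomials in $\theta$. The unit's own bias enters $b$ additively, so $\{v=0,\ b=0\}$ is a closed null set. Exclude the union of these finitely many sets.

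By compactness, there is $c>0$ such that each $\theta\in\Theta$ satisfies one of two conditions. Either $\|v(\theta)\|\ge c$, or the affine function has absolute value at least $c$ at every state. Since the states are bounded and have a bounded density, both cases give

$$
\mathbb P\big(|v(\theta)^\top s+b(\theta)|\le r\big)\le Cr .
$$

Summing over units and patterns, some pre-activation has absolute value at most $r$ with probability at most $Cr$.

**2) Oscillation.** Pre-activations and outputs are $C'$-Lipschitz in $\theta\in\Theta$, uniformly in the state, and $F$ is bounded. Suppose all pre-activations at $(\theta,s)$ exceed $C'r$ in absolute value. Then the activation pattern at $s$ is the same for all $\theta'\in\Theta$ within distance $r$, so the gradient is given there by a single polynomial. Hence $\Delta_{\theta,r}\le Cr$ at such states. By Step 1, the remaining states have probability at most $Cr$. ∎

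### A.8 Proof of Lemma 7.2: Tracking

**1) A tube around the flow.** Put $r=C_2\alpha\sqrt{Kn(1+u)}$, where $C_2\ge LGT$ is chosen below. We prove $Z\le5e^{LT}r$, so we may assume $5e^{LT}r\le r_0$.

For $\zeta>0$, let $\mathcal N_\zeta\subset\Theta_0$ be a $\zeta$-net of size at most $(1+C/\zeta)^d$. For $y\in\Theta_0$, write $y_k=\chi_{T_k}(y)$. Set

$$
r_k=4r\prod_{j<k}(1+L\alpha_j)\le4e^{LT}r .
$$

Let $\mathcal G$ consist of the sequences $(\frac{\alpha_k}\alpha F^i(y_k,\cdot))_k$ and $(\frac{\alpha_k}\alpha\Delta_{y_k,r_k})_k$, for $y\in\mathcal N_r$ and coordinates $i\le d$. All are bounded by $2G$.

**2) Brackets.** Let $\zeta\ge r$, and suppose $y$ is within $\zeta$ of $y'\in\mathcal N_\zeta$. Grönwall's inequality gives $\|y_k-y_k'\|\le e^{LT}\zeta$. With $\Delta_k'=\Delta_{y_k',\,5e^{LT}\zeta}$, it follows that

$$
|F^i(y_k,\cdot)-F^i(y_k',\cdot)|\le\Delta_k',\qquad0\le\Delta_{y_k,r_k}\le2\Delta_k' .
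$$

Fix $p\in(1,\beta)$. By (4), $\tau\in L^p(\mu)$. Since $\Delta'_k\le 2G$ and $\mu\Delta_k'\le C\zeta$, Hölder's inequality gives $\|\Delta'\|_\tau^2\le C\zeta^{1-1/p}$.

For $\zeta<r$, use one bracket of width zero for each element of $\mathcal G$. In both cases,

$$
N\big(C\zeta^{(1-1/p)/2}\big)\le(d+1)(1+C/\zeta)^d .
$$

The bracketing integral is therefore bounded independently of $n$, $r$ and the step sizes. By Theorem 6.2, we can choose $C_2$ so that $\alpha\sup_{\mathcal G}S^*\le r/\sqrt d$ on $\Omega_K$, outside an event of probability $e^{-u}$.

**3) Induction.** Given $\theta_1\in\Theta_0$, choose $y\in\mathcal N_r$ within distance $r$. The Euler errors $\|y_{j+1}-y_j-\alpha_j\bar F(y_j)\|$ are at most $LG\alpha_j^2$, so they sum to at most $r$.

Suppose $\|\theta_j-y_j\|\le r_j$ for all $j<k$. Then these iterates lie in $\Theta$, and

$$
\begin{aligned}
\|\theta_k-y_k\|&\le2r+\Big\|\sum_{j<k}\alpha_j\big(F(y_j,x_j)-\bar F(y_j)\big)\Big\|+\sum_{j<k}\alpha_j\Delta_{y_j,r_j}(x_j)\\
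&\le4r+L\sum_{j<k}\alpha_jr_j=r_k .
\end{aligned}
$$

Finally, $\|y_k-\chi_{T_k}(\theta_1)\|\le e^{LT}r$. ∎

### A.9 Proof of Theorem 7.3: Last-Iterate Bound

**1) Windows.** Choose $T\ge1$ with $Me^{-\lambda_*T}\le1/4$. A *window* is an interval of indices whose step sizes sum to a number in $[T,T+1]$. By stationarity, Lemma 7.2 applies to each window.

We have $\log(\alpha_j/\alpha_{j+1})\le1/(j+t_0)$. Since $\eta<1$, this is at most $\alpha_j\log2/(T+1)$ for all but a bounded number of $j$. Hence

$$
\alpha_k\le C\,2^{(T_t-T_k)/(T+1)}\alpha_t\quad\text{for }k\le t. \tag{14}
$$

**2) Part 1: the error.** Going backward from $t-1$, form consecutive windows $i=0,\dots,m-1$ until no further window fits. Then $m\ge T_t/(T+1)-1$. By (14), the steps in window $i$ are at most $C2^i\alpha_t$.

The first $i+1$ windows together contain at most $(i+1)(T+1)/\alpha_t$ indices. On $\Omega_{K,t}$, the sum of $\tau$ over window $i$ is therefore at most $K\bar\tau(i+1)(T+1)/\alpha_t$.

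Apply Lemma 7.2 to window $i$ with $u=\log(1/\delta)+i+1$. On $\Omega_{K,t}$, outside an event of probability $\delta$, the tracking errors satisfy

$$
Z_i\le C\,2^i(i+1)\sqrt{K\alpha_t\log(e/\delta)}\quad\text{for all }i .
$$

Let $D_i$ and $D_{i+1}$ be the distances to $\Theta^*$ after and before window $i$. On $E_t$, we have $D_i\le\frac14D_{i+1}+CZ_i$. When $Z_i<r_0$, this follows from Assumption 3.2. When $Z_i=r_0$, it follows from the boundedness of $\Theta_0$. Thus

$$
D_0\le C4^{-m}+C\sum_{i<m}4^{-i}Z_i ,
$$

which gives the stated bound.

**3) Part 1: the event.** Apply the maximal ergodic inequality to $\tau\mathbf 1_{\tau>K\bar\tau/2}$ along the reversed stationary chain. By (4),

$$
\mathbb P(\Omega_{K,t}^c)\le\frac2{K\bar\tau}\,\mu\big(\tau\mathbf 1_{\tau>K\bar\tau/2}\big)\le CK^{-\beta}.
$$

The chain is ergodic because $a(k)\to0$. Since $1/\alpha_t\to\infty$, Birkhoff's theorem gives $\mathbb P(\Omega_{2,t})\to1$.

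**4) Part 2.** Now form windows $j=1,2,\dots$ going forward from time $1$. Taking $u=\log K$ in Lemma 7.2 gives

$$
\mathbb P\big(Z>C\alpha\sqrt{Kn(1+\log K)}\big)\le2/K ,
$$

so $\mathbb EZ\le C\alpha\sqrt n$. Within a window, the step sizes are comparable by (14), and $n\alpha\ge1$. Therefore

$$
\mathbb E\sum_jZ_j\le C\sum_k\alpha_k^{3/2}\le C(1+t_0)^{1-3\eta/2}.
$$

Take $\varepsilon_0<r_0$. By Markov's inequality, $\sum_jZ_j\le\varepsilon_0$ with the stated probability. We work on this event.

Let $D_j$ be the distance to $\Theta^*$ at the start of window $j$. As long as the windows start in $\Theta_0$, we have $D_{j+1}\le D_j/4+Z_j$, and hence $\sum_jD_j\le3\varepsilon_0$.

Since $\|\bar F(\theta)\|\le L\operatorname{dist}(\theta,\Theta^*)$ on $\Theta$, the iterates in window $j$ stay within $Z_j+LMD_j/\lambda_*$ of its starting point. They therefore stay within $(2+3LM/\lambda_*)\varepsilon_0$ of $\theta^*$.

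Choose $\varepsilon_0$ so that this ball lies in $\Theta_0$. By induction, the iterates never leave $\Theta_0$. The displacements over the windows are summable and $D_j\to0$, so $\theta_t$ converges to a point of $\Theta^*$. ∎
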